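# Multi-stage Convex Relaxation without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with $n$ observations, $d$ arbitrarily correlated features, and $k$ nonzero coefficients. Two kinds of methods are available:

- Subset selection has prediction error $O(\sigma^2k\ln d/n)$ on every design, but it takes exponential time.
- The Lasso and its multi-stage refinements take polynomial time, but they are known to reach such a rate only under eigenvalue conditions.

This paper shows that eigenvalue conditions are unnecessary when the support is random. We give a polynomial-time procedure that solves a sequence of reweighted ridge problems. For every design, most supports, and arbitrary coefficients on the support, its prediction error is $\sigma^2k^6/n$ up to logarithmic factors. For a known prior with random signs, $k^6$ becomes $k^2$. Without noise, the procedure recovers the target exactly from any integer matrix in which every $s$ columns are linearly independent. Here $s$ is polynomial in $k$ and in the logarithms of the input size and of the dynamic range of the coefficients. The main idea is to hide the true features among artificial signals, so that the reweighting cannot adapt to the way they combine.

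**Keywords:** sparsity, multi-stage convex relaxation, correlated features, random support, exact recovery

## 1. Introduction

We consider estimating a sparse vector $\bar w\in\mathbb R^d$ from

$$y=X\bar w+\varepsilon,\tag{1}$$

where $X$ is a fixed $n\times d$ matrix and $\varepsilon$ is noise of level $\sigma$. Correlation among the columns of $X$ is no statistical obstacle to prediction, because $L_0$ regularization has error $O(\sigma^2k\ln d/n)$ for every $X$ (Bunea et al., 2007). The obstacle is computational.

Zhang (2010) showed that a sequence of reweighted convex problems can remove the bias of the Lasso. That analysis requires the ratio of the largest to the smallest sparse eigenvalue, at a sparsity level of order $s$, to be $O(s/k)$. Its closing discussion points out that neither the Lasso nor the multi-stage method has a guarantee once this condition fails, and that local solutions may then become unstable. This raises the question of whether eigenvalue conditions are a real limit of multi-stage methods.

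If the support is chosen adversarially, several hardness results apply; we review them in Section 3.1. We therefore keep the design and the coefficient values arbitrary, and take only the support to be random. A random support can be made well conditioned for one stage. It need not stay so, because the weights of later stages depend on $y$, and thus on the support. At a high signal-to-noise ratio many stages are needed, and this dependence becomes the central difficulty.

Our main contribution is a reweighting rule for which the dependence can be controlled through all stages. The rule mixes $y$ with artificial one-feature signals, which we call *decoys*. We prove that the resulting weights behave as if the true features had been presented one at a time, so that they could not cancel. This gives a fast prediction rate on every design, feature selection with no bound on the eigenvalue ratio, and exact noiseless recovery under linear independence alone.

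## 2. Multi-stage Reweighting with Decoys

This section describes the procedure. Its inputs are the noise level $\sigma>0$, a bound $W$ on $\|\bar w\|_\infty$, and two positive integers $\Lambda$ and $N$ specified in Section 3. Writing $X_j$ for the columns of $X$, we set

$$H=\ln\Big(e+W^2\max_j\|X_j\|_2^2/\sigma^2\Big),\qquad L=\lceil dH\rceil,\qquad \tau=2\sigma\Lambda N^{1/4}.$$

### 2.1 Weighted Ridge Formulation

Each stage has weights $\gamma_j>0$ and the convex problem

$$\hat w=\arg\min_w\Big[\tau^{-2}\|Xw-y\|_2^2+\sum_{j=1}^d w_j^2/\gamma_j\Big].\tag{2}$$

This is the stage problem of Zhang (2010) with exponent $q=2$. Our rule for updating the weights is different, and it is not derived from a fixed concave regularizer. Define

$$M=\tau^2I+\sum_j\gamma_jX_jX_j^\top,\qquad \Psi=I-\tau^2M^{-1}.$$

Then $X\hat w=\Psi y$ and $0\preceq\Psi\preceq I$. The number of degrees of freedom is $\operatorname{tr}\Psi$. For vectors in $\mathbb R^n$ we write

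$$\langle a,a'\rangle=a^\top M^{-1}a',\qquad \|a\|_M^2=\langle a,a\rangle,\qquad u_j=\frac{X_j}{(\|X_j\|_M^2+W^{-2})^{1/2}}.$$

These quantities always refer to the current weights. We have $\|u_j\|_M\le1$, and $\langle u_j,y\rangle$ is a normalized correlation of feature $j$ with the residual of (2). Similar quantities drive sparse Bayesian learning (Wipf, 2011).

We seek weights with few degrees of freedom for which every $\|\bar w_jX_j\|_M$ is small. The first property controls the variance and the second controls the bias.

### 2.2 Balancing

We also maintain priorities $\pi_j\ge1$. A direction that is correlated with features of large total priority receives a smaller penalty:

> **Balance.** While some $j$ satisfies $\sum_l\pi_l\langle u_j,u_l\rangle^2>N^{-1}\sum_l\pi_l$, take the first such $j$ and increase $\gamma_j$ by $(\|X_j\|_M^2+W^{-2})^{-1}$.

Each update replaces $M$ by $M+u_ju_j^\top$. The loop is a regularized relative of the transform of Forster (2002). The priorities will follow a multiplicative weights rule (Arora et al., 2012).

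### 2.3 Decoys

An *atom* $i$ consists of a feature index $j_i$ and a magnitude $v_i\in[0,W]$. Its vector is $z_i=v_iX_{j_i}$. Before looking at $y$, we draw a collection $D$ of random atoms, the decoys. To *test* feature $j$ means to accept it with probability

$$\phi'=\frac12\min\Big\{1,\;e^{-\Lambda}\cosh\langle u_j,y\rangle\prod_{i\in D}\cosh\langle u_j,z_i\rangle\Big\}.\tag{3}$$

After $N$ acceptances in total, all remaining tests are rejected. The full procedure is in Figure 1.

> Initialize $\gamma_j=W^2$ and $\pi_j=1$ for all $j$.
>
> For $r=1,\dots,L$:
>
> - Run Balance.
> - Make $4N$ sweeps through $j=1,\dots,d$, testing each $j$. Whenever $j$ is accepted, set $\pi_l\leftarrow\pi_l(1+\langle u_j,u_l\rangle^2)$ for all $l$, and then run Balance.
> - Record $\gamma^{(r)}=\gamma$, and set $\gamma\leftarrow\gamma/2$.
>
> Return the recorded weights with the smallest $\operatorname{tr}\Psi$, and the corresponding solution $\hat w$ of (2).

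*Figure 1: Multi-stage Reweighting with Decoys*

The weights depend on $y$ and $D$ only through the outcomes of the tests.

## 3. Sparse Regression on Arbitrary Designs

### 3.1 Theory for Random Supports

Throughout, $O(\cdot)$ hides absolute constants, and $C_0$ is a sufficiently large absolute constant. Running time counts real arithmetic operations, elementary function evaluations, and random draws.

**Assumption 3.1** *The noise is independent of $\bar w$, and $\mathbf Ee^{a^\top\varepsilon}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a\in\mathbb R^n$.*

**Assumption 3.2** *The target is random, with $\|\bar w\|_0\le k\le d$, $\|\bar w\|_\infty\le W$, and*

$$\Pr(A\subset\operatorname{supp}\bar w)\le(k/d)^{|A|}\quad\text{for all }A\subset\{1,\dots,d\}.$$

*A number $b\ge1$ is given such that $\|X\bar w^{\rm small}\|_2\le\sigma$, where $\bar w^{\rm small}$ keeps the entries of magnitude below $\theta=e^{-b}W$.*

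A uniformly random support satisfies the displayed condition. The signs and magnitudes may be chosen by an adversary who sees $X$ and the support. The last requirement is not a restriction, since it always holds with $b=H+\ln k$. It also holds when $e^b$ bounds the ratio of $W$ to the smallest nonzero magnitude, however small $\sigma$ is.

We use the parameters

$$\eta=\frac1{\sqrt k\,\Lambda^3},\quad G=\lceil b/\eta\rceil+1,\quad K_0=k^4G^3\Lambda^7,\quad K=3GK_0,\quad N=K\Lambda^3.\tag{4}$$

Thus $N=O(k^6b^4\Lambda^{22})$. Let $\mathcal A$ contain $m=kK_0\Lambda$ distinct copies of each atom $(j,We^{-g\eta})$, for $1\le j\le d$ and $0\le g<G$. Each member of $\mathcal A$ is put in $D$ independently with probability $q=K_0/(dm)$. On average there are $K_0$ decoys of each magnitude.

**Definition 1** *The smallest sparse eigenvalue is $\rho_-(s)=\inf\{\|Xw\|_2^2/(n\|w\|_2^2):0<\|w\|_0\le s\}$.*

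The following theorem is our main result. It is proved in Appendix A.

**Theorem 2** *Let $X$ be any matrix, let Assumptions 3.1 and 3.2 hold, and let $\Lambda\ge C_0\ln(2dbH)$. With the choices (4), Figure 1 runs in time polynomial in $n,d,b,H,\Lambda$. With probability $1-O(\Lambda^{-1/2})$, both of the following statements hold.*

*(i) The prediction error satisfies*

$$\frac1n\|X(\hat w-\bar w)\|_2^2=O\Big(\frac{\sigma^2k^6b^4\Lambda^{23}}n\Big).$$

*(ii) Let $s=32N$. Suppose that $\rho_-(s)>0$, that all nonzero $|\bar w_j|$ are at least $\theta$, and that*

$$\theta\ge\frac{4\sigma\Lambda^2N^{1/4}}{\sqrt{n\rho_-(s)}}.\tag{5}$$

*Let $F=\{j:\theta\|X_j\|_M\le\Lambda+2\}$ for the returned weights. Then $|F|<s$, and the least squares coefficients on $F$ that exceed $\theta/2$ in magnitude are exactly those in $\operatorname{supp}\bar w$.*

For failure probability $\delta$, it suffices to take $\Lambda$ of order $\ln(2dbH)+\delta^{-2}$. Part (i) involves no eigenvalue of $X$. For a given $b$, the signal-to-noise ratio enters only through its iterated logarithm. In part (ii), refitting on the selected features gives the oracle least squares estimator. The eigenvalue $\rho_-(s)$ sets the required signal strength, and no eigenvalue ratio is constrained.

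The theorem also gives a statement about fixed supports. Call a support of size $k$ bad if some admissible coefficient vector on it makes the procedure fail with probability above $\Lambda^{-1/4}$. Choose such a vector for each bad support and apply the theorem to a uniform support. It follows that only an $O(\Lambda^{-1/4})$ fraction of supports are bad.

Because the dependence on $\sigma$ is so weak, noiseless data can be treated with an exponentially small value of $\sigma$. This removes all quantitative conditions on the design.

**Corollary 3** *Let $X$ have integer entries of magnitude at most $2^B$, where $B\ge1$. Let $y=X\bar w$, where $\bar w$ satisfies Assumption 3.2 and its nonzero magnitudes lie in $[e^{-b}W,W]$. Let $\Lambda\ge C\ln(2ndbB)$ for a large absolute constant $C$. There is $s=O(k^6b^4\Lambda^{22})$ such that, if every set of at most $s$ columns is linearly independent, then $\bar w$ is recovered exactly with probability $1-O(\Lambda^{-1/2})$, in time polynomial in $n,d,b,B,\Lambda$.*

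On an ill-conditioned design, the coefficients can be far larger than the signal $X\bar w$. A preliminary stage replaces $b$ by the logarithm of the signal strength.

**Corollary 4** *Let Assumptions 3.1 and 3.2 hold. Suppose $\|X\bar w\|_2\le U\sigma$ for a known $U\ge2$, and let $\Lambda\ge C\ln(2dH)$ for a large absolute constant $C$. An estimator computable in time polynomial in $n,d,H,\Lambda$ has prediction error $O(\sigma^2k^6\ln^4(kU)\Lambda^{23}/n)$ with probability $1-O(\Lambda^{-1/2})$.*

The exponent of $k$ improves, and $b$ disappears, when the signs are random and the prior can be sampled.

**Theorem 5** *Let Assumption 3.1 hold, and let $\bar w=\sum_{i=1}^k\kappa_iv_ie_{j_i}$ with $k\le d$. Here the atoms $(j_i,v_i)$ are independent draws from any distribution that we can sample, and the $\kappa_i$ are independent uniform signs. Let $\Lambda\ge C_0\ln(2dH)$, $K=k^2\Lambda^6$ and $N=K\Lambda^3$. Draw $K-k$ decoys from the same distribution. Then for every $X$, with probability $1-O(\Lambda^{-1/2})$, the output of Figure 1 satisfies*

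$$\frac1n\|X(\hat w-\bar w)\|_2^2=O\Big(\frac{\sigma^2k^2\Lambda^{10}}n\Big).$$

These three results are proved in Appendix B.

The closest earlier work is Chandrasekaran, Meka and Stavropoulos (2025), from which we take the model of a worst-case design with a random support. They obtain prediction error $\epsilon$ in polynomial time from $\mathrm{poly}(k,\ln d,1/\epsilon)$ samples, for designs with condition number up to $2^{\mathrm{poly}(d)}$. As we understand that result, the design is preconditioned without reference to $y$, and the accuracy is measured at a fixed signal strength. The preliminary stage in Corollary 4 follows this preconditioning idea.

The new feature here is an error proportional to $\sigma^2/n$ with at most polylogarithmic dependence on the signal strength. This is what allows feature selection and exact recovery. To our knowledge, none of these three guarantees was known for arbitrary designs. We do not claim a better exponent of $k$ at bounded signal strength.

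Other positive results restrict the design. The fast rate of the Lasso (Bickel et al., 2009) and the guarantees for nonconvex methods (Zhang, 2010, 2013; Loh and Wainwright, 2017; Fan et al., 2018) use restricted or sparse eigenvalues. Under those conditions they are linear in $k$, and thus sharper than ours. Tropp (2008) and Candès and Plan (2009) treat random supports in incoherent dictionaries. Kelner et al. (2021, 2023) allow poor conditioning when the dependency graph has low treewidth or there are few outlying eigenvalues.

On the negative side, sparse approximation is hard in the worst case (Natarajan, 1995; Foster et al., 2015). Zhang, Wainwright and Jordan (2014, 2017) give obstructions to the fast rate for efficient estimators with sparse output, and for local minima of separable regularizers. Lin et al. (2026) show, under a small-set expansion hypothesis, that output sparsity must grow almost linearly in the restricted condition number. In all these constructions the target may be tailored to the design, so they do not conflict with Theorem 2.

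### 3.2 An Illustrative Example

The following example shows why a random support does not settle the matter by itself. Index features by ordered pairs, and let $X_{aa'}=e_a-e_{a'}+\delta\zeta_{aa'}$, with unit vectors $\zeta_{aa'}$ and tiny $\delta$. Two random features, say $X_{12}$ and $X_{34}$, are nearly orthogonal. However, their sum is within $4\delta$ of $X_{14}+X_{32}$. Suppose a stage leaves this second pair unpenalized. After the pair is projected out, the true features become nearly opposite, and the next stage faces an ill-conditioned problem.

Such cancellation would be harmless if we could observe each true term separately, as we do the decoys. The rule (3) imitates this because

$$\frac{\cosh(c_1+c_2)}{\cosh c_1\cosh c_2}=1+\tanh c_1\tanh c_2.$$

Observing a sum differs from observing its terms only in tests that involve at least two true features. A test that involves many atoms is already decided by the decoys. A test that involves few atoms rarely involves two true ones, because the true atoms are hidden among the decoys. Appendix A makes this precise.

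## 4. Discussion

For most supports, high correlation does not prevent efficient sparse regression. A sequence of reweighted convex problems attains the rate $\sigma^2/n$, up to polynomial factors in $k$ and logarithmic factors, on every design. Zhang (2010) suggested that resampling might stabilize nonconvex solutions when features are highly correlated. Randomization is also the stabilizing device here, although it acts on signals rather than on observations.

Our results are theoretical. The exponents have not been optimized, and the stated parameters are too large for practical use. The main open question is whether the dependence on $k$ can be made linear. Our argument must hide every pair of true features, so it does not go below $k^2$. We also do not know whether the factor involving $b$ can be removed for adversarial coefficients.

## Appendix A. Proof of Theorem 2

There are $4NLd$ tests. By the choice of $\Lambda$, we may assume

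$$4NLd\le e^{\Lambda/2},\qquad \log_2(ed)\le\Lambda/3,\tag{6}$$

and that $\Lambda$ exceeds any fixed absolute constant. The first lemma is deterministic and uses only $\tau\ge\sigma$.

**Lemma 6** *For any test outcomes with at most $N$ acceptances:*

*(a) For every $l$, the sum of $\langle u_j,u_l\rangle^2$ over accepted tests is at most $\log_2(ed)$. Each term is evaluated at the time of its test, with $j$ the tested feature.*

*(b) Balance makes at most $10NL$ updates in total.*

*(c) The returned weights satisfy $\operatorname{tr}\Psi\le16N$.*

**Proof** Let $\Phi=\sum_l\pi_l\ln(1+W^2\|X_l\|_M^2)$. Each logarithm lies in $[0,H]$. By the Sherman–Morrison formula, a Balance update at $j$ multiplies $1+W^2\|X_l\|_M^2$ by

$$1-\frac{\langle u_j,u_l\rangle^2}{1+\|u_j\|_M^2}\le1-\frac12\langle u_j,u_l\rangle^2.$$

It therefore lowers $\Phi$ by at least $\sum_l\pi_l/(2N)\ge d/(2N)$. In particular, Balance terminates.

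Every test takes place in a balanced state, so an acceptance multiplies $\sum_l\pi_l$ by at most $1+1/N$. Hence $\sum_l\pi_l\le ed$ throughout. Part (a) follows from $\pi_l\le ed$ and the inequality $1+x\ge2^x$ on $[0,1]$.

Initially $\Phi\le dH$. The priority updates raise it by at most $(e-1)dH$ in total. Halving $\gamma$ at most doubles each $\|X_l\|_M^2$, so it raises $\Phi$ by at most $ed\ln2\le2d$. The number of Balance updates is thus at most $2N(eH+2L)\le10NL$. This proves (b).

Finally, consider $\ln\det(M/\tau^2)\ge0$. By Hadamard's inequality applied to $I+W^2X^\top X/\tau^2$, it starts at no more than $dH$. A Balance update raises it by at most $\ln2$. Halving $\gamma$ replaces $M$ by $M(I-\Psi/2)$, which lowers it by at least $\operatorname{tr}\Psi/2$. Therefore

$$\frac12\sum_{r=1}^L\operatorname{tr}\Psi^{(r)}\le dH+10NL\ln2\le8NL,$$

which gives (c). ■

Part (b) proves the claim about running time.

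We now define the set $T\subset\mathcal A$ of *true atoms*. For each $j$ with $|\bar w_j|\ge\theta$, round $|\bar w_j|$ up to the nearest grid magnitude, and choose one of the $m$ copies of that atom uniformly and independently. Then

$$y=\sum_{i\in T}\kappa_iz_i+X\bar w^{\rm small}+\varepsilon,\qquad 1-\eta\le|\kappa_i|\le1.\tag{7}$$

Let $\Omega=T\cup D$. The next lemma says that $T$ is hidden in $\Omega$, even though its magnitudes are adversarial. Its proof adapts the planting argument of Mossel et al. (2022) for the spread lemma of Alweiss et al. (2021).

**Lemma 7** *Let $p=8k/K_0$. There is an event $\mathcal G$, determined by $(T,D)$ and of probability at least $1-4/\Lambda$, on which $T\cap D=\emptyset$ and $|\Omega|\le K$. Moreover,*

$$\Pr(\mathcal G,\ A\subset T\mid\Omega)\le\Lambda p^{|A|}\quad\text{for all }A\subset\Omega.\tag{8}$$

**Proof** We have $\Pr(T\cap D\ne\emptyset)\le kq\le1/\Lambda$. By Chebyshev's inequality, $\Pr(|D|>2GK_0)\le1/\Lambda$. Outside these events the first two claims hold.

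Let $\mu$ be the law of $T$, and put $p_0=k/K_0$. Assumption 3.2 gives

$$\Pr(A\subset T)\le(k/(dm))^{|A|}=(p_0q)^{|A|}.$$

For $O\subset\mathcal A$, define

$$Z_A(O)=\sum_{T':\,A\subset T'\subset O}\mu(T')q^{-|T'|}.$$

For $T'\subset O$ we have $\Pr(T=T',\Omega=O)=\mu(T')q^{-|T'|}\Pr(D=O)$. Consequently,

$$\Pr(\Omega=O)=Z_\emptyset(O)\Pr(D=O),\qquad \Pr(A\subset T\mid\Omega)=Z_A(\Omega)/Z_\emptyset(\Omega).$$

The first identity gives $\Pr(Z_\emptyset(\Omega)<1/\Lambda)\le1/\Lambda$.

Fix $T$ and a nonempty $A\subset T$. With $B_h=T\cup T_1\cup\dots\cup T_{h-1}$, expanding the power gives

$$\mathbf E[Z_A(\Omega)^\Lambda\mid T]=\sum_{T_1,\dots,T_\Lambda\supset A}\ \prod_{h=1}^\Lambda\mu(T_h)q^{-|T_h\cap B_h|}.$$

For any $B\supset A$ with $|B|\le\Lambda k$, splitting according to $T'\cap B=A\cup A'$ gives

$$\sum_{T'\supset A}\mu(T')q^{-|T'\cap B|}\le\sum_{A'\subset B\setminus A}p_0^{|A|+|A'|}\le p_0^{|A|}e^{\Lambda kp_0}\le(ep_0)^{|A|}.$$

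Summing over $T_\Lambda,\dots,T_1$ in this order bounds the moment by $(ep_0)^{\Lambda|A|}$. Since $p\ge e^2p_0$, Markov's inequality gives

$$\Pr(Z_A(\Omega)>p^{|A|}\mid T)\le e^{-\Lambda|A|}.$$

The sum over nonempty $A\subset T$ is at most $(1+e^{-\Lambda})^k-1\le1/\Lambda$.

Let $\mathcal G$ exclude the four exceptional events above. For nonempty $A$, if the left side of (8) is positive, then $Z_A(\Omega)\le p^{|A|}$ and $Z_\emptyset(\Omega)\ge1/\Lambda$. This proves (8), the case $A=\emptyset$ being trivial. ■

For the analysis we introduce a *reference process*. It is Figure 1 with (3) replaced by

$$\phi=\frac12\min\Big\{1,\;e^{-\Lambda}\prod_{i\in\Omega}\cosh c_i\Big\},\qquad c_i=\langle u_j,z_i\rangle.\tag{9}$$

After $N$ acceptances we set $\phi=\phi'=0$. Write $\Pr_0$ and $\mathbf E_0$ for this process. The variables $(\bar w,T,D,\varepsilon)$ keep their original joint law.

Under $\Pr_0$, the test outcomes are conditionally independent of $(\bar w,T,D)$ given $\Omega$. The noise is independent of all these variables and of the outcomes.

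**Lemma 8** *Outside an event of $\Pr_0$-probability at most $2/\Lambda$, the following holds whenever $|\Omega|\le K$. For every $i\in\Omega$,*

$$c_i^2\le3\Lambda^2\langle u_j,u_{j_i}\rangle^2\quad\text{at every test},\tag{10}$$

*and $\|z_i\|_M\le\Lambda+2$ at every recorded $\gamma^{(r)}$.*

**Proof** Assign an independent uniform variable on $[0,1]$ to each test, and accept when it is below $\phi$. By (6) and Hoeffding's inequality, outside probability $2/\Lambda$:

- all these variables exceed $2e^{-\Lambda}$;
- for each round and each feature, at least $N$ of its $4N$ variables are below $1/2$.

By the first property, every accepted test has $\prod_i\cosh c_i>4$. Since $\cosh c\le e^{c^2/2}$, it has $\sum_{i\in\Omega}c_i^2>2$.

We use induction on the round. Initially $\|z_i\|_M\le1$, because $M\succeq W^2X_{j_i}X_{j_i}^\top$. Suppose the claims hold for all earlier rounds. The current round starts with $\|z_i\|_M^2\le2(\Lambda+2)^2$, and these norms can only decrease until the next halving. As $v_i\le W$,

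$$c_i^2\le(\|z_i\|_M^2+1)\langle u_j,u_{j_i}\rangle^2,$$

which proves (10) in this round. By Lemma 6(a), the sum of $\sum_ic_i^2$ over all acceptances through this round is at most $K\Lambda^3=N$. So there have been at most $N/2$ acceptances.

Suppose $\|z_i\|_M>\Lambda+2$ when the weights are recorded. The same inequality then held at all tests of this round. Each test of $j=j_i$ had

$$c_i\ge\frac{\|z_i\|_M^2}{(\|z_i\|_M^2+1)^{1/2}}\ge\|z_i\|_M-1>\Lambda+1,$$

and hence $\phi=1/2$. The second property above now gives at least $N$ acceptances, a contradiction. ■

For each test, evaluate $\phi$ and $\phi'$ along the same past outcomes, and define

$$\chi=\frac{(\phi'-\phi)^2}{\phi(1-\phi)},$$

with $\chi=0$ when both probabilities vanish. The next lemma is the central estimate.

**Lemma 9** $\Pr_0\big(\sum_{\rm tests}\chi>1\big)=O(1/\Lambda)$.

**Proof** At a test of feature $j$, let $c_0=\langle u_j,X\bar w^{\rm small}+\varepsilon\rangle$. The vector $M^{-1}u_j$ has Euclidean norm at most $1/\tau$, and it is independent of $\varepsilon$ under $\Pr_0$. By Assumption 3.1 and (6), outside probability $1/\Lambda$ all tests satisfy

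$$|c_0|\le\frac{\sigma(1+\sqrt{2\Lambda})}\tau\le\nu:=\Lambda^{-1/2}N^{-1/4}.\tag{11}$$

Let $\mathcal E$ be the intersection of this event, $\mathcal G$, and the event of Lemma 8. Then $\Pr_0(\mathcal E^c)=O(1/\Lambda)$.

Consider a test made before the limit of $N$ acceptances is reached. Put

$$t_i=|\tanh c_i|,\qquad\Theta=\sum_{i\in\Omega}t_i^2.$$

Both $\phi$ and the $t_i$ are determined by $\Omega$ and the outcomes. Let $\mathbf E_*$ denote $\mathbf E_0$ conditional on $\Omega$ and all outcomes. By conditional independence, (8) remains valid under this conditioning.

*Case 1: $\Theta>4\Lambda$.* Since $\cosh c_i=(1-t_i^2)^{-1/2}\ge e^{t_i^2/2}$, we have $\phi=1/2$, and so $\chi\le1=2\phi$. If $\sum_{i\in T}t_i^2\le\Theta/2$, the decoys alone force $\phi'=1/2$, and then $\chi=0$. Using $e^x\le1+2x$ on $[0,1]$, we obtain

$$\chi\le2\phi\,e^{-\Theta/2}\prod_{i\in T}(1+2t_i^2).$$

Expand the product and apply (8). As $p\le1/8$,

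$$\mathbf E_*[1_{\mathcal G}\chi]\le2\phi\Lambda e^{-\Theta/2+2p\Theta}\le2\phi\Lambda e^{-\Lambda}.\tag{12}$$

*Case 2: $\Theta\le4\Lambda$.* On $\mathcal G$, the ratio of the products in (3) and (9) is

$$R=\frac{\cosh(c_0+\sum_{i\in T}\kappa_ic_i)}{\prod_{i\in T}\cosh c_i}.$$

For $x>0$ we have $|\min(1,xR)-\min(1,x)|\le\min(1,x)|R-1|$. Hence

$$\chi\le2\phi(R-1)^2.\tag{13}$$

For $i\in T$, define

$$\alpha_i=\frac{\cosh(\kappa_ic_i)}{\cosh c_i}-1,\qquad\beta_i=\frac{\sinh(\kappa_ic_i)}{\cosh c_i}.$$

Also let $\alpha_0=\cosh c_0-1$ and $\beta_0=\sinh c_0$. Then

$$R=\frac12\sum_{\pm}\prod_{i\in T\cup\{0\}}(1+\alpha_i\pm\beta_i).\tag{14}$$

By (7), for $i\in T$,

$$|\beta_i|\le t_i,\qquad|\alpha_i|\le1-1/\cosh c_i\le t_i,\qquad|\alpha_i|\le\eta|c_i|t_i.$$

By (11), $|\alpha_0|\le\nu^2$ and $|\alpha_0|+|\beta_0|\le2\nu$.

When (14) is expanded, the terms consisting of a single $\beta_i$ cancel. For $g=1,2$, let

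$$S_g=\sum_{A\subset T,\ |A|\ge g}\ \prod_{i\in A}2t_i.$$

Then $|R-1|\le\sum_{i\in T}|\alpha_i|+\nu^2+2\nu S_1+S_2$. By (10), (13) and the Cauchy–Schwarz inequality, on $\mathcal E$ we have

$$\chi\le8\phi\Big[12\eta^2\Lambda^3\sum_{i\in T}\langle u_j,u_{j_i}\rangle^2+\nu^4+4\nu^2S_1^2+S_2^2\Big].\tag{15}$$

Let $\omega=4p\sqrt{\Lambda K}$, which is at most one by (4). When $|\Omega|\le K$,

$$p\sum_{i\in\Omega}2t_i\le\omega,\qquad p\sum_{i\in\Omega}4t_i^2\le16p\Lambda\le\omega^2,$$

where the last step uses $pK\ge1$. Expand $S_g^2$ as a sum over pairs $(A,A')$, and apply (8) to $A\cup A'$. Group the terms by $h=|A\cap A'|$, $a=|A\setminus A'|$ and $a'=|A'\setminus A|$. This gives

$$\mathbf E_*[1_{\mathcal G}S_g^2]\le\Lambda\sum_{h+a\ge g,\ h+a'\ge g}\frac{\omega^{2h+a+a'}}{h!\,a!\,a'!}\le e^3\Lambda\omega^{2g}.\tag{16}$$

*Summing over tests.* The number $\phi$ is the conditional probability of acceptance given $(\bar w,T,D,\varepsilon)$ and the past. The limit on acceptances and Lemma 6(a) therefore give

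$$\mathbf E_0\sum_{\rm tests}\phi\le N,\qquad\mathbf E_0\sum_{\rm tests}\phi\sum_{i\in T}\langle u_j,u_{j_i}\rangle^2\le k\Lambda.$$

Combining these bounds with (12), (15) and (16),

$$\mathbf E_0\Big[1_{\mathcal E}\sum_{\rm tests}\chi\Big]=O\big(\eta^2k\Lambda^4+\Lambda N\nu^4+\Lambda N\omega^4+\Lambda Ne^{-\Lambda}\big).$$

The first two terms equal $\Lambda^{-2}$ and $\Lambda^{-1}$. The third is $O(\Lambda^6k^4G^3/K_0)=O(1/\Lambda)$. The fourth is $O(1/\Lambda)$ by (6). Markov's inequality completes the proof. ■

The last lemma is a standard stopped change of measure.

**Lemma 10** *Let $E$ be an event determined by $(\bar w,T,D,\varepsilon)$ and the outcomes, on which $\sum_{\rm tests}\chi\le1$. Then the actual procedure satisfies $\Pr(E^c)\le\sqrt{e\Pr_0(E^c)}$.*

**Proof** The value of $\chi$ at a test is determined before its outcome is drawn. Define a third process that uses $\phi'$ while the running sum of $\chi$, including the current test, is at most one. After that it uses $\phi$. It gives $E$ the same probability as the actual procedure.

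Let $Z$ be its likelihood ratio with respect to $\Pr_0$. A test using $\phi'$ multiplies the conditional second moment of the running likelihood ratio by $1+\chi$. Hence the squared running ratio, multiplied by $\exp(-\sum\chi)$ over such tests, is a $\Pr_0$-supermartingale. It follows that $\mathbf E_0Z^2\le e$. Thus

$$\Pr(E^c)=\mathbf E_0[Z1_{E^c}]\le\sqrt{e\,{\Pr}_0(E^c)}.\qquad■$$

### A.1 Proof of Theorem 2

By Lemmas 9 and 10, it suffices to prove (i) and (ii) with $\Pr_0$-probability $1-O(1/\Lambda)$. Here $\hat w$ is still computed from the observed $y$, using the weights returned by the reference process. We work on the events of Lemmas 7 and 8.

For (i), write

$$X(\hat w-\bar w)=\Psi\varepsilon-\tau^2M^{-1}X\bar w.\tag{17}$$

Under $\Pr_0$, the matrix $\Psi$ is independent of $\varepsilon$. Assumption 3.1 implies $\mathbf E\varepsilon\varepsilon^\top\preceq\sigma^2I$, so Lemma 6(c) gives $\mathbf E_0\|\Psi\varepsilon\|_2^2\le16\sigma^2N$. Outside probability $1/\Lambda$, we therefore have $\|\Psi\varepsilon\|_2^2\le16\sigma^2N\Lambda$.

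Since $M\succeq\tau^2I$, equation (7) and Lemma 8 give

$$\|\tau^2M^{-1}X\bar w\|_2^2\le\tau^2\|X\bar w\|_M^2\le\tau^2\big(k(\Lambda+2)+1\big)^2=O(\sigma^2k^2\Lambda^4\sqrt N).$$

This is $O(\sigma^2N)$, because $\sqrt N\ge k^2\Lambda^5$. The total squared error is $O(\sigma^2N\Lambda)$, which proves (i).

For (ii), Lemma 8 shows that $F\supset\operatorname{supp}\bar w$. Suppose $F$ contains a set $J$ of size $s$. Let $P_J$ be the orthogonal projection onto the span of $X_J$. Then $X_JX_J^\top\succeq n\rho_-(s)P_J$, so

$$\frac{s(\Lambda+2)^2}{\theta^2}\ge\operatorname{tr}(M^{-1}X_JX_J^\top)\ge\frac{n\rho_-(s)}{\tau^2}(s-\operatorname{tr}\Psi)\ge\frac{sn\rho_-(s)}{2\tau^2}.$$

This contradicts (5), which says that $\theta^2\ge4\Lambda^2\tau^2/(n\rho_-(s))$. Hence $|F|<s$.

Under $\Pr_0$, the set $F$ is independent of $\varepsilon$. The error in each least squares coefficient on $F$ has the form $a^\top\varepsilon$ with $\|a\|_2^2\le1/(n\rho_-(s))$. Outside probability $2de^{-\Lambda}$, all these errors have magnitude at most $\sigma\sqrt{2\Lambda/(n\rho_-(s))}<\theta/2$. This proves (ii). ■

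## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Corollary 3

Choose $N$ by (4), and let $s=32N$. The Gram matrix of linearly independent integer columns has determinant at least one. Its eigenvalues are at most $nd4^B$. Hence $n\rho_-(s)\ge(nd4^B)^{-d}$.

Zero noise satisfies Assumption 3.1 for every $\sigma>0$, so we may take

$$\sigma=\frac{\theta\,(nd4^B)^{-d/2}}{4\Lambda^2N^{1/4}}.$$

Then (5) holds. Moreover $H=O(b+d(B+\ln(2nd))+\ln\Lambda)$, so $\Lambda\ge C_0\ln(2dbH)$ when $C$ is large. Theorem 2(ii) identifies the support, and solving the linear system on it returns $\bar w$. ■

### B.2 Proof of Corollary 4

We may assume $U\le ke^H$, since $\|X\bar w\|_2\le k\sigma e^{H/2}$ always holds. First run Figure 1 with all tests omitted, with $\tau=\sigma$, and with $N_0=4k^2\Lambda$ in place of $N$. The returned $M$, $\Psi$ and $u_j$ are deterministic. By Lemma 6 and the stopping rule of Balance,

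$$\operatorname{tr}\Psi\le16N_0,\qquad\sum_l\langle u_j,u_l\rangle^2\le d/N_0\quad\text{for all }j.$$

By Assumption 3.2, the sum of $\langle u_j,u_l\rangle^2$ over distinct $j,l\in\operatorname{supp}\bar w$ has expectation at most $k^2/N_0$. Outside probability $1/\Lambda$, this sum is at most $1/4$.

Put $\tilde w_j=\bar w_j(\|X_j\|_M^2+W^{-2})^{1/2}$. On the preceding event,

$$\|X\bar w\|_M^2+\frac{\|\bar w\|_2^2}{W^2}=\|\tilde w\|_2^2+\sum_{j\ne l}\tilde w_j\tilde w_l\langle u_j,u_l\rangle\ge\frac12\|\tilde w\|_2^2.$$

Thus $\|\tilde w\|_\infty\le\tilde W:=\sqrt{2U^2+2k}$.

Let $\tilde X$ have columns $M^{-1/2}u_j$, which have norm at most one. Then

$$M^{-1/2}y=\tilde X\tilde w+M^{-1/2}\varepsilon,$$

and the new noise satisfies Assumption 3.1 with level one. For the analysis, replace $\tilde w$ by zero on the exceptional event. Assumption 3.2 then holds with $\tilde W$ and $\tilde b=\ln(k\tilde W)=O(\ln(kU))$. Theorem 2(i) gives an estimate $w'$ with

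$$\|\tilde X(w'-\tilde w)\|_2^2=O(k^6\tilde b^4\Lambda^{23}).$$

Return the fitted vector $\Psi y+\sigma^2M^{-1/2}\tilde Xw'$, which lies in the column space of $X$. Its difference from $X\bar w$ is

$$\Psi\varepsilon+\sigma^2M^{-1/2}\tilde X(w'-\tilde w).$$

Outside probability $1/\Lambda$, the first term has squared norm at most $16\sigma^2N_0\Lambda$. The matrix $\sigma^2M^{-1/2}$ has operator norm at most $\sigma$. The bound follows. ■

### B.3 Proof of Theorem 5

List the true atoms and the decoys in random order, and call the list $\Omega$. Given $\Omega$, the set $T$ of true positions is a uniform $k$-subset. So $\Pr(A\subset T\mid\Omega)\le p^{|A|}$ with $p=k/K$, and we take $\mathcal G$ to be the whole sample space. Equation (7) holds with $\kappa_i=\pm1$ and without the term $X\bar w^{\rm small}$. Lemmas 6, 8 and 10, and the bounds (6) and (11)–(13), are unchanged.

Under $\Pr_0$, the signs are independent of $(\Omega,T,\varepsilon)$ and the outcomes. Expanding (14),

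$$R=\cosh c_0\sum_{A\subset T,\ |A|\text{ even}}\ \prod_{i\in A}\kappa_i\tanh c_i\;+\;\sinh c_0\sum_{A\subset T,\ |A|\text{ odd}}\ \prod_{i\in A}\kappa_i\tanh c_i.$$

Distinct products of signs are orthogonal. When $|c_0|\le\nu$, averaging over the signs therefore gives

$$\mathbf E_\kappa(R-1)^2\le\nu^4+3\sum_{A\subset T,\ |A|\ge2}\ \prod_{i\in A}t_i^2+2\nu^2\sum_{A\subset T,\ |A|\ge1}\ \prod_{i\in A}t_i^2.$$

In Case 2 of Lemma 9 we have $p\Theta\le4p\Lambda\le1$. Averaging the right side over $T$ gives $O(\nu^4+p^2\Lambda^2)$. Summing over tests as before yields

$$\mathbf E_0\Big[1_{\mathcal E}\sum_{\rm tests}\chi\Big]=O(N\nu^4+Np^2\Lambda^2+\Lambda Ne^{-\Lambda})=O(1/\Lambda).$$

Hence Lemma 9 holds in this setting too.

It remains to bound the two terms in (17) under $\Pr_0$. Here $N=k^2\Lambda^9$ and $\tau^2=4\sigma^2k\Lambda^{13/2}$. On the event of Lemma 8,

$$\mathbf E_\kappa\|X\bar w\|_M^2=\sum_{i\in T}\|z_i\|_M^2\le k(\Lambda+2)^2.$$

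By Markov's inequality, outside $\Pr_0$-probability $O(1/\Lambda)$ the squared error is

$$O(\sigma^2N\Lambda+\tau^2k\Lambda^3)=O(\sigma^2k^2\Lambda^{10}).$$

Lemma 10 transfers this bound to the actual procedure. ■
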